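# Horizon-Dependent Locality on Sparse Graphs: From Product Kernels to Local Values via Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field control on a sparse graph takes as its state a distribution over decorated rooted graphs. The locality theorem of Schmidt and Cui (2026) says that, with horizon $T$, the value and the optimal policy at time $t$ depend only on $(T-t)$-hop neighborhoods. We give a short proof that works directly with distributions. One time step is a product measure, and taking a marginal of this product shows that the step uses up one hop. No auxiliary noise, coupling or filtration is needed. The proof covers standard Borel state and action spaces, unbounded degrees and all initial laws. We also show that the theorem survives if the root alone sees the whole graph, and that it fails if the one-hop policies in the definition of the value are replaced by unrestricted ones.

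## 1. Introduction

Classical mean-field control (MFC) describes a large population by the distribution of a single agent's state. On a sparse graph this distribution does not determine its own evolution, because each agent reacts to a few particular neighbors. Schmidt and Cui (2026) therefore track the law of the whole decorated graph as seen from a typical agent. Their main result, *horizon-dependent locality* (their Theorem 2), reduces this law at time $t$ to that of a ball of radius $T-t$.

Their proof follows sample paths. It first uses the randomization lemma to write the policy and transition kernels as functions of uniform variables, two for each vertex and time. It then defines a $\sigma$-algebra for each vertex and time, and shows by induction that each state is measurable for its own $\sigma$-algebra. Finally, it enlarges these $\sigma$-algebras to account for the random graph.

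The theorem, however, concerns only distributions, and none of this construction is required. A ball is itself a decorated rooted graph, so we can run the system on it. We check that doing so changes no term of the objective.

### 1.1. Related Work

The only earlier proof of the theorem that we know is in Appendix A of Schmidt and Cui (2026). The model and the statement are theirs.

**Finite speed of propagation.** That nearest-neighbor updates move information one edge per step is folklore for probabilistic cellular automata; see Lebowitz et al. (1990) for these product-kernel dynamics. Lacker et al. (2023) study them on sparse graphs through a noise representation. Fabian et al. (2025, Section 4) observe that the mean field at time $t$ involves $t$-hop neighborhoods. We claim no novelty for this mechanism. Our contribution is the economy of the proof.

**Locality in networked control.** Closest in spirit is Lemma 2(a) of Qu et al. (2022), where finite speed gives spatial decay of discounted $Q$-functions. Chakraborty et al. (2026) obtain policy-dependent decay bounds. Both works fix a finite set of agents with finite state spaces, whereas the theorem here compares laws on different, possibly infinite, graphs. Our identity (4) is an instance of exact state aggregation (Givan et al., 2003).

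**Limits of locality.** Local statistics need not determine centrally optimized quantities such as maximum cuts; see Jiang et al. (2026, Section 3). Our counterexample for shared policies adapts the classical symmetry and two-coloring obstructions of distributed computing (Angluin, 1980; Linial, 1992).

### 1.2. Core Contributions

We give (i) a short, self-contained proof of horizon-dependent locality (Theorem 1), and (ii) two complements on wider policy classes (Propositions 1 and 2). The proof of Theorem 1 uses neither complement.

## 2. Background and Preliminaries

Let $\mathcal X$ and $\mathcal U$ be standard Borel spaces of states and actions. As usual in local weak convergence, graphs are simple, connected and locally finite. No degree bound is assumed.

**Definition 1 (Decorated Graphs and Balls).** A decorated rooted graph $S=((\mathcal G,\rho),\mathbf x)$ is a graph $\mathcal G$ with a root $\rho$ and a state $\mathbf x^v\in\mathcal X$ at each vertex $v$. Their isomorphism classes form the space $\mathcal G_*^{\mathcal X}$, with its usual Borel structure (Lacker et al., 2023). The ball $(S,v)_k$ is the decorated subgraph induced on $\{w:d(v,w)\le k\}$ and rooted at $v$, where $d$ is graph distance. We write $(S)_k=(S,\rho)_k$. These balls form a subset $\mathcal G_{*,k}^{\mathcal X}\subset\mathcal G_*^{\mathcal X}$.

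**Definition 2 (Truncation).** For a law $\mu\in\mathcal P(\mathcal G_*^{\mathcal X})$, let $\mu|_k$ be the law of $(S)_k$ when $S\sim\mu$. Two laws *agree at radius $k$* if $\mu|_k=\nu|_k$.

For $j\le k$ we have $((S)_k)_j=(S)_j$. Hence $\mu$ and $\mu|_k$ agree at radius $k$, and agreement at one radius implies agreement at all smaller radii. All constructions below respect isomorphisms, so we compute on representatives.

## 3. The Sparse Mean-Field Control Framework

The data are a horizon $T$, a discount $\gamma\in(0,1]$, a transition kernel $P(\mathrm dx\mid b,u)$ and a bounded measurable reward $r(b,u)$, where $b\in\mathcal G_{*,1}^{\mathcal X}$ and $u\in\mathcal U$.

**Definition 3 (Policy).** A *rule* is a kernel $h(\mathrm du\mid b)$ from $\mathcal G_{*,1}^{\mathcal X}$ to $\mathcal U$. A *policy* is a sequence $\pi=(\pi_0,\dots,\pi_{T-1})$ of rules. The admissible class $\Pi$ is any nonempty set of policies.

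Under a rule $h$, each agent independently draws an action from $h$ and then a new state from $P$. Integrating out the action gives

$$
P_h(\cdot\mid b)=\int P(\cdot\mid b,u)\,h(\mathrm du\mid b),\qquad r_h(b)=\int r(b,u)\,h(\mathrm du\mid b).
$$

One step from $S$ therefore keeps the rooted graph and redraws its decoration from

$$
\bigotimes_{v\in\mathcal G}P_h\big(\cdot\mid (S,v)_1\big). \tag{1}
$$

Let $K_h\mu$ be the law of the result when $S\sim\mu$. Starting from $\mu_t=\mu$, put $\mu_{s+1}=K_{\pi_s}\mu_s$ and

$$
V_t^\pi(\mu)=\sum_{s=t}^{T-1}\gamma^s\int r_{\pi_s}\,\mathrm d(\mu_s|_1),\qquad V_t(\mu)=\sup_{\pi\in\Pi}V_t^\pi(\mu). \tag{2}
$$

In particular, $V_T=0$.

These are the dynamics and the value function in equations (4) and (6) of Schmidt and Cui (2026). Both equations use one-hop rules, as does their proof of locality. Their Definition 3 also introduces rules that see the whole graph, which we treat in Section 4.2.

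## 4. Locality on Sparse Graphs

### 4.1. Horizon-Dependent Locality by Truncation

**Theorem 1 (Horizon-Dependent Locality; Schmidt and Cui, 2026).** *For every $0\le t<T$, every law $\mu$ and every policy $\pi$,*

$$
V_t^\pi(\mu)=V_t^\pi(\mu|_{T-t})\qquad\text{and}\qquad V_t(\mu)=V_t(\mu|_{T-t}). \tag{3}
$$

*Thus $V_t$ is a function on $\mathcal P(\mathcal G_{*,T-t}^{\mathcal X})$. The laws $\mu$ and $\mu|_{T-t}$ have the same optimal policies and the same $\varepsilon$-optimal policies. Consequently, an optimal rule $\pi_t^*$, when one exists, can be chosen from $\mu|_{T-t}$ alone, and the action law it gives the root depends only on $(S)_{T-t}$.*

*Proof.* By (1), after one step from $S$ the $k$-ball of the root has its old graph and a decoration with law

$$
\bigotimes_{v:\ d(\rho,v)\le k}P_h\big(\cdot\mid(S,v)_1\big).
$$

That graph, and every ball $(S,v)_1$ in this product, is an induced subgraph of $(S)_{k+1}$. So nothing here changes if $S$ is replaced by $(S)_{k+1}$. Integrating over $S\sim\mu$ gives

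$$
(K_h\mu)|_k=\big(K_h(\mu|_{k+1})\big)\big|_k. \tag{4}
$$

Hence two laws that agree at radius $k+1$ agree one step later at radius $k$.

Now run $\pi$ from $\mu$ and from $\mu|_{T-t}$. The two flows agree at radius $T-t$ at time $t$, and therefore at radius $T-s\ge1$ at each time $s=t,\dots,T-1$. The sums in (2) involve only radius $1$, so they are equal term by term.

This holds for every $\pi$, so the suprema, the maximizers and the $\varepsilon$-maximizers coincide. Finally, a rule reads only $(S)_1$, which is part of $(S)_{T-t}$. $\square$

**Remark 1 (Measurability).** Schmidt and Cui also phrase the conclusion as measurability with respect to the $(T-t)$-hop information. The function $V_t^\pi$ is measurable, being built from integrals against kernels. By (3), it is measurable for the $\sigma$-algebra generated by $\mu\mapsto\mu|_{T-t}$. The same holds for the supremum $V_t$ whenever it is measurable at all.

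**Remark 2 (The Radius).** If $P$, $r$ and the rules have range $m\ge1$, each step uses up $m$ hops, and the same proof gives radius $m(T-t)$.

For $m=1$, the radius $T-t$ cannot be lowered. Take $\mathcal X=\{0,1\}$, and let both the next state and the reward be the largest state in the one-hop ball. Root a path with $T-t$ edges at one end. Compare the zero decoration with the one that has a single $1$ at the far end. They agree at radius $T-t-1$, but their values are $0$ and $\gamma^{T-1}$.

Identity (4) also shows that the dynamics map $\mathcal P(\mathcal G_{*,k+1}^{\mathcal X})$ to $\mathcal P(\mathcal G_{*,k}^{\mathcal X})$ consistently with the full system. This fact is needed in any case for the Bellman equation of Schmidt and Cui (2026, Theorem 3), which now follows at once.

**Corollary 1 (Bellman Equation).** *If $\Pi=H_0\times\dots\times H_{T-1}$, then for $t<T$ and $\mu\in\mathcal P(\mathcal G_{*,T-t}^{\mathcal X})$,*

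$$
V_t(\mu)=\sup_{h\in H_t}\Big\{\gamma^t\int r_h\,\mathrm d(\mu|_1)+V_{t+1}\big((K_h\mu)|_{T-t-1}\big)\Big\}.
$$

*Proof.* Split off the first term of (2), optimize over the later rules, and apply (3) at time $t+1$, or use $V_T=0$. $\square$

### 4.2. Policies with Wider Observations

One may ask whether locality persists when agents are offered more than one hop of information. The answer depends on who receives it.

**A fully informed root.** Let all agents other than the root follow a policy $\pi$. Let the root draw its action at time $s$ from an arbitrary kernel $\sigma_s(\mathrm du\mid S)$ on $\mathcal G_*^{\mathcal X}$. Write $V_t^{\pi,\sigma}(\mu)$ for the root's expected reward, discounted as in (2).

**Proposition 1 (The Root Needs Only $T-t$ Hops).** *For all $t,\mu,\pi,\sigma$ there is $\tilde\sigma$ such that each $\tilde\sigma_s(\cdot\mid S)$ depends only on $(S)_{T-s}$, and*

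$$
V_t^{\pi,\tilde\sigma}(\nu)=V_t^{\pi,\sigma}(\mu)\qquad\text{whenever }\nu|_{T-t}=\mu|_{T-t}.
$$

So the optimal value again depends only on $\mu|_{T-t}$, and any optimal strategy of the root can be replaced by a local one. The proof is in Appendix A.

**A fully informed population.** Now let every agent $v$ independently apply a shared kernel $\pi_s$ to the whole decorated graph rooted at $v$. Call such a kernel *$k$-hop* if it reads only $(S,v)_k$.

**Proposition 2 (Failure for Wider Shared Policies).** *There is a model with $T=2$, $\gamma=1$ and $\mathcal X=\mathcal U=\{0,1\}$ in which the following hold for every $k\ge1$.*

*(a) There are laws $\mu,\nu$ that agree at radius $k$ such that a policy with $k$-hop $\pi_0$ earns $1$ from $\mu$, while no policy earns more than $1-\frac1{2k+1}$ from $\nu$.*

*(b) There is a law from which some policy earns $1$, while every policy with $k$-hop $\pi_0$ earns less than $\frac12$.*

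*All these laws are local weak limits of finite graphs with maximum degree at most two.*

The proof is in Appendix B. With unrestricted shared policies, both conclusions of the locality theorem thus fail at every finite radius. Part (a) with $k=2$ shows that locality of the value already fails if agents may use $(T-t)$-hop rules at time $t$. The theorem must therefore be read with the one-hop value function that Schmidt and Cui define.

## 5. Conclusion and Discussion

Horizon-dependent locality follows by taking a marginal of the product (1) and iterating. The argument treats the graph and its decoration together. It also identifies the reduced value explicitly, as the value of the same system run on the truncated graph. It uses no continuity, compactness or unimodularity.

The theorem limits the information needed to evaluate and select one-hop rules. By Proposition 2, it does not limit what a population can gain from seeing further, since distant structure can help neighbors coordinate.

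## A. Proof of Proposition 1

We use the conditional averaging argument of Derman and Strauch (1966); see also Blackwell (1964).

Run $(\pi,\sigma)$ from $\mu$ at time $t$. Let $Z_s$ be the decorated graph at time $s$, let $u_s$ be the root's action, and put $B_s=(Z_s)_{T-s}$. Fix $s$ with $t\le s<T$. Given $(Z_s,u_s)$, the ball $B_{s+1}$ has the graph of $(Z_s)_{T-s-1}$ and a decoration with law

$$
P\big(\cdot\mid(Z_s)_1,u_s\big)\ \otimes\bigotimes_{v:\ 0<d(\rho,v)\le T-s-1}P_{\pi_s}\big(\cdot\mid(Z_s,v)_1\big).
$$

This depends on $Z_s$ only through $B_s$. It therefore defines a kernel $L_s(\cdot\mid B_s,u_s)$, which involves neither $\sigma$ nor $\mu$.

Since $\mathcal U$ is standard Borel, $u_s$ has a regular conditional law $\tilde\sigma_s(\mathrm du\mid b)$ given $B_s=b$. Let $\beta_s$ be the law of $B_s$. Then $(B_s,u_s)$ has law $\beta_s(\mathrm db)\,\tilde\sigma_s(\mathrm du\mid b)$, and

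$$
\beta_t=\mu|_{T-t},\qquad \beta_{s+1}=\iint L_s(\cdot\mid b,u)\,\tilde\sigma_s(\mathrm du\mid b)\,\beta_s(\mathrm db).
$$

Now start from $\nu$, and let the root use $\tilde\sigma_s(\cdot\mid(S)_{T-s})$ at time $s$. The laws of the balls satisfy the same recursion with the same initial condition. So $(B_s,u_s)$ has the same law in both systems. As $T-s\ge1$, the reward at time $s$ is $r((B_s)_1,u_s)$, and the two values are equal. $\square$

## B. Proof of Proposition 2

Let an agent's next state equal its action. Let the reward be $1$ if the root's state differs from that of every neighbor, and $0$ otherwise.

For $n\ge2$, let $\lambda_n$ be the law of the uniformly rooted path on $n$ vertices with all states $0$. Rational mixtures of these laws are local weak limits of disjoint unions of paths. From such a law, the reward at time $0$ vanishes and $\pi_1$ is irrelevant. The value of a policy is then the probability that the root's first action differs from those of all its neighbors.

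Write $e(v)$ for the distance from $v$ to the nearer end of its path. We use two observations.

- If $n$ is odd, then $e(v)\bmod 2$ is a proper two-coloring, so playing it earns $1$.
- If $n\ge2k$, the $k$-ball of $v$ is a path with arms of lengths $k$ and $j(v)=\min(e(v),k)$. Each value $j<k$ occurs at two vertices, and $j=k$ occurs at $n-2k$ vertices.

**Part (a).** Take

$$
\mu=\lambda_{2k+1},\qquad \nu=\frac{k}{2k+1}\,\lambda_{2k}+\frac{k+1}{2k+1}\,\lambda_{2k+2}.
$$

Under both laws, each $j<k$ has probability $2/(2k+1)$ and $j=k$ has probability $1/(2k+1)$. Hence $\mu|_k=\nu|_k$. On the path with $2k+1$ vertices we have $j=e$, so the $k$-hop rule $j\bmod2$ earns $1$ from $\mu$.

On a path with an even number of vertices, reflection exchanges the two middle vertices. Under any shared rule, they therefore choose action $1$ independently with the same probability $p$. They choose equal actions with probability $p^2+(1-p)^2\ge\frac12$, and then both earn $0$. Under $\nu$, the root is a middle vertex with probability $2/(2k+1)$. Every policy thus earns at most $1-1/(2k+1)$.

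**Part (b).** Take $\lambda_n$ with $n=8k+9$. The unrestricted rule $e\bmod2$ earns $1$.

Under a $k$-hop rule, all vertices with $e(v)\ge k$ choose action $1$ with the same probability $p$. A vertex with $e(v)\ge k+1$ has two such neighbors, so its expected reward is

$$
p(1-p)^2+(1-p)p^2=p(1-p)\le\tfrac14.
$$

Only $2k+2$ vertices have $e(v)\le k$. The value is therefore at most $\frac14+\frac{2k+2}{8k+9}<\frac12$. $\square$
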